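\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Optimal Breakdown Points and Minimax Bias When Only the Component Margins Are Normal}
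\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite likelihood and composite divergence methods need only some low-dimensional margins of the data to be correctly specified. We determine how much protection against casewise contamination any estimator can offer under such a specification. Let the specified margins of a $d$-dimensional vector be normal, and let them cover every set of $k$ variables but not every set of $k+1$, where $2\le k<d$. We use affine invariant losses and take the worst case over all positive definite covariance matrices. An embedding theorem shows that the margins then help only through their moments of order at most $k$.

The best uniform breakdown point for scatter is exactly $(1-\lambda_k)/(2-\lambda_k)$, where $\lambda_k=(2J)!!/(2J+1)!!$ and $J=\lfloor k/4\rfloor$. It is zero for pairwise and triplewise models, $1/4$ for $4\le k\le7$, and $7/22$ for $8\le k\le11$. A functional that is Fisher consistent under the specification can keep the breakdown point $1/2$ uniformly over exactly normal laws if and only if $k\ge12$. For $k\ge4$ and contamination level $\eps\le1/5$, the minimax biases for location and for scatter in operator norm are $\eps A$ and $\eps A^2$ up to universal constants, where $A=\max\{1,m^{-1/2}\eps^{-1/(2m)}\}$ and $m=\lfloor k/2\rfloor$.

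When just the $k$-variate margins are specified, the bias lower bounds persist for well-conditioned covariance matrices in high dimensions. We also show that the same moment problem gives the exact limiting distance between neighbouring $k$-wise independent models with arbitrary regular margins.
\end{abstract}

\section{Introduction}

Composite likelihood replaces the joint density of a random vector by a collection of low-dimensional components \citep{Lindsay,Varin}. Besides saving computation, this weakens the model assumptions. The estimator remains consistent when the components are correct, whatever the rest of the joint distribution may be \citep{XuReid}.

Resistance to outliers is a separate requirement, and several composite procedures have been designed to meet it. \citet{AY} introduced composite $\tau$-estimators for linear mixed models. \citet{GAB} gave a general construction, the minimum composite density power divergence estimator (MCDPDE), by applying the divergence of \citet{Basu} to each component. The MCDPDE is Fisher consistent under component-wise correct specification, and in the pairwise Gaussian case its influence function is bounded for every positive tuning parameter. It therefore appears to offer both kinds of robustness at once.

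An influence function, however, describes infinitesimal contamination at one distribution. The global measures of robustness are the maximum bias and the breakdown point. Under a fully normal model their best values are known: the bias is of the order of the contamination level $\eps$, and the breakdown point is $1/2$ \citep{Huber,Rousseeuw,CGR}. The corresponding benchmarks for the model in which composite estimators are justified seem not to be known. We therefore ask: \emph{how much robustness to outliers is attainable when only the components are correctly specified?} We allow every functional of the contaminated distribution, including those that use all variables jointly.

The closest earlier results concern other models. Bounds on breakdown points in terms of the mass on a hyperplane are classical for affine equivariant functionals \citep{DG}. Under bounds on moments of order $2m$, biases of order $\eps^{1-1/(2m)}$ for means and $\eps^{1-1/m}$ for covariances are attainable \citep{KSS,ZJS}. With two moments only, \citet{CC} showed that affine equivariant mean estimation loses a factor $\sqrt d$. Upper bounds under moment conditions apply to laws with normal margins, and they give our exponents of $\eps$ for fixed $k$. Lower bounds do not carry over, since prescribing entire multivariate margins imposes infinitely many further constraints. Our main finding is that, in the worst case, these further constraints do not help.

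Let $k$ be the largest number such that every set of $k$ variables lies in a component, and suppose $2\le k<d$. Our contributions are as follows.

\begin{enumerate}
\item[(i)] We show that the model with normal components contains, up to a linear change of variables and an arbitrarily small total variation error, a copy of every univariate density with $k$ normal moments. If the components are the $k$-variate margins, the same holds for densities in dimension $d-k$ (Theorem \ref{THM:embed}).

\item[(ii)] We find the exact optimal breakdown point for scatter, uniformly over this model, for every collection of marginal components. We also find the best uniform breakdown point over exactly normal laws that is compatible with component-wise Fisher consistency. Both are zero for pairwise models (Theorem \ref{THM:bp}).

\item[(iii)] For $k\ge4$ and $\eps\le1/5$, we determine the minimax bias for location and for scatter in operator norm, up to constants free of $d$, $k$ and $\eps$. Exact moments improve on moment bounds as $k$ grows, and the parametric order $\eps$ is recovered when $k$ is of order $\log(1/\eps)/\log\log(1/\eps)$. Theorem \ref{THM:bias} also treats Frobenius loss and pairwise location estimation.

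\item[(iv)] In fixed dimension our least favourable laws are nearly collinear. We show that a growing dimension can replace collinearity in the location and operator norm lower bounds. We also prove an exact limit theorem for $k$-wise independent variables with any regular one-parameter margin (Theorems \ref{THM:limit} and \ref{THM:well}).
\end{enumerate}

The results in (iv) are related to the study of bounded independence. The central limit theorem can fail under pairwise independence \citep{Janson}, and \citet{BGP} used the moment problem to study $k$-wise independent bits. Our proof of (iv) adapts to arbitrary margins the correction of almost independent bits by \citet{AGM} and \citet{OZ}.

Section \ref{SEC:model} sets up the model. Section \ref{SEC:fixed} gives the results for normal components, with examples. Section \ref{SEC:high} treats growing dimension and non-elliptical margins, and Section \ref{SEC:disc} concludes. Technical lemmas and all proofs are in Appendices \ref{APP:lemmas} and \ref{APP:proofs}.

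\section{The Component-wise Normal Model}\label{SEC:model}

\subsection{Model Set-up}

Let $\cC$ be a collection of subsets of $\{1,\ldots,d\}$, called components. Its \emph{order} $k$ is the largest integer such that every set of $k$ variables is contained in a component. We assume $2\le k<d$ throughout. The collection of all subsets of size $k$ is denoted by $\cC_k$, so that $\cC_2$ is the pairwise case.

For positive definite $\Sigma$, let $\cM_\cC(\mu,\Sigma)$ be the set of laws on $\R^d$ whose margin on each component is that of $N_d(\mu,\Sigma)$. Since $k\ge2$, such a law has mean $\mu$ and covariance matrix $\Sigma$. The union $\cM_\cC$ of these sets is the normal model under component-wise correct specification.

Put $m=\lfloor k/2\rfloor$. Let $\cN_m^q(\mu,\Sigma)$ be the set of laws on $\R^q$ whose moments of total degree at most $2m$ equal those of $N_q(\mu,\Sigma)$. Let $\cN_m^q$ be the union over $\mu$ and positive definite $\Sigma$. A monomial of degree at most $2m$ involves at most $k$ variables, so
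\begin{equation}\label{EQ:incl}
\cM_\cC(\mu,\Sigma)\subset\cN_m^d(\mu,\Sigma).
\end{equation}

We write $\TV(P,P')=\sup_E|P(E)-P'(E)|$, and take the infimum when the arguments are sets of laws. The letter $Z$ denotes a standard normal variable, $\phi$ its density, and $\phi_s$ the density of $sZ$. Constants $c$ and $C$ are positive and may change from line to line. They are universal unless a subscript shows otherwise.

\subsection{Measures of Robustness}

We measure errors relative to the true covariance matrix, through the affine invariant losses
\begin{gather*}
\ell_\loc=\|\Sigma^{-1/2}(\widehat\mu-\mu)\|,\\
\ell_\op=\|\log(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})\|_\op,\qquad
\ell_F=\|\log(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})\|_F.
\end{gather*}
The last two are metrics on positive definite matrices. Note that $\ell_\op$ is the largest value of $|\log(v^\top\widehat\Sigma v/v^\top\Sigma v)|$ over $v\ne0$.

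Let $\theta(P)$ denote the mean and covariance matrix of $P$. For a class $\cP$ and one of these losses, the \emph{minimax bias} is
\[
B_\ell(\cP,\eps)=\inf_T\ \sup_{P\in\cP}\ \sup_Q\ \ell\big(T((1-\eps)P+\eps Q),\theta(P)\big).
\]
Here $Q$ is an arbitrary law and $T$ is an arbitrary functional, which may depend on $\eps$. We write $B_\loc$, $B_\op$ and $B_F$ for the three cases.

The \emph{uniform breakdown point} $\eps^*(T,\cP)$ of a scatter functional $T$ is the supremum of those $\eps$ for which its loss $\ell_\op$ is bounded over $P\in\cP$ and $Q$. It is zero if there is no such $\eps$. For an affine equivariant functional and the normal family, this is the usual breakdown point at the normal law. Uniformity takes the place of equivariance, which composite estimators do not have. Finally, $T$ is Fisher consistent on $\cP$ if $T(P)$ is the covariance matrix of $P$ for all $P\in\cP$.

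\section{Theoretical Results for Normal Components}\label{SEC:fixed}

\subsection{Margins and Moments}

The class $\cN_m^d$ looks much larger than $\cM_\cC$. Our first theorem gives a near converse to \eqref{EQ:incl}.

\begin{theorem}[Embedding]\label{THM:embed}
Let $q=1$ if $\cC$ is an arbitrary collection of order $k$, or let $q=d-k$ if $\cC=\cC_k$. There are invertible $d\times d$ matrices $L_\tau$, $\tau>0$, with the following property. For every absolutely continuous $\sigma\in\cN_m^q(\mu,\Sigma)$ there are laws $P_\tau\in\cM_\cC$ such that, for $X\sim P_\tau$, the vector $L_\tau X$ has mean $(0,\mu)$ and covariance matrix $\diag(I_{d-q},\Sigma)$, and
\[
\TV\big(\mathrm{law}(L_\tau X),\ N_{d-q}(0,I)\otimes\sigma\big)\longrightarrow0\qquad\text{as }\tau\to0 .
\]
\end{theorem}

The component margins of $P_\tau$ are exactly normal, and $L_\tau$ does not depend on $\sigma$. The idea is easiest to see for $d=3$ and $k=2$. Adding a function $\partial_1\partial_2\partial_3W$, with $W$ compactly supported, to a density changes none of its bivariate margins. If the law lives in a thin layer around the plane $x_1+x_2+x_3=0$, each of the three derivatives is essentially the derivative across the layer. We may thus add almost any third derivative in that direction, and only the moments of order $0$, $1$ and $2$ are left fixed.

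\begin{corollary}\label{COR:transfer}
For $q$ as in Theorem \ref{THM:embed}, each of the three losses, and $0<\eps'<\eps<1$,
\[
B_\ell(\cN_m^q,\eps')\le B_\ell(\cM_\cC,\eps)\le B_\ell(\cN_m^d,\eps).
\]
\end{corollary}

\subsection{Optimal Breakdown Points}

Define
\[
J=\lfloor k/4\rfloor,\qquad \lambda_k=\frac{(2J)!!}{(2J+1)!!}=\prod_{i=1}^J\frac{2i}{2i+1}.
\]
As the proof shows, $\lambda_k$ is the supremum of the masses of atoms of univariate laws with $k$ normal moments.

\begin{theorem}\label{THM:bp}
Let $\cC$ have order $k$, where $2\le k<d$.
\begin{enumerate}
\item[(a)] Over all scatter functionals,
\[
\max_T\ \eps^*(T,\cM_\cC)=\frac{1-\lambda_k}{2-\lambda_k}.
\]
For $k\ge4$ the maximum is attained by the minimum volume ellipsoid with coverage $1/(2-\lambda_k)$.
\item[(b)] Among functionals that are Fisher consistent on $\cM_\cC$, the largest uniform breakdown point over the family of $d$-variate normal laws is $\min\{1/2,\,1-\lambda_k\}$.
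\end{enumerate}
\end{theorem}

The answers depend on $\cC$ only through its order. A single triple of variables that lies in no component forces both values to be zero, however large the components are. Part (b) shows that, for $k\le11$, component-wise consistency has a cost even when the clean data are jointly normal. For $4\le k\le7$, the optimal coverage in (a) is the commonly used value $3/4$.

\subsection{Minimax Bias}

For $0<\eps<1$ put
\[
A=A_m(\eps)=\max\Big\{1,\ \frac{\eps^{-1/(2m)}}{\sqrt m}\Big\},\qquad
b_q(\eps)=\sqrt{\frac{q\eps}{1-(q+1)\eps}},
\]
with $b_q(\eps)=\infty$ when $\eps\ge1/(q+1)$.

\begin{theorem}\label{THM:bias}
Let $\cC$ have order $k$, where $2\le k<d$.
\begin{enumerate}
\item[(a)] If $k\ge4$ and $0<\eps\le1/5$, then
\[
c\,\eps A\le B_\loc(\cM_\cC,\eps)\le C\eps A,\qquad c\,\eps A^2\le B_\op(\cM_\cC,\eps)\le C\eps A^2 .
\]
\item[(b)] Under the same conditions, $B_F(\cM_\cC,\eps)\le C_k\,\eps^{1-1/(2J)}$. If $\cC=\cC_k$ and $d\ge d_0(k,\eps)$, then also $B_F(\cM_\cC,\eps)\ge c_k\,\eps^{1-1/(2J)}$.
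\item[(c)] If $k\in\{2,3\}$ and $\cC=\cC_k$, then $b_{d-k}(\eps)\le B_\loc(\cM_\cC,\eps)\le b_d(\eps)$ for $0<\eps<1$.
\end{enumerate}
\end{theorem}

For a fixed $K\ge1$, we have $A\le K$ exactly when $(K^2m)^m\ge1/\eps$. As $\eps\to0$, the smallest such $k$ is asymptotic to $2\log(1/\eps)/\log\log(1/\eps)$. This is the order of specification needed to recover the bias of the fully normal model, and it does not grow with $d$. Table \ref{TAB:main} lists the first cases.

\begin{table}[ht]
\centering
\caption{Optimal robustness for $\cC=\cC_k$ and $d>k$. The breakdown columns refer to parts (a) and (b) of Theorem \ref{THM:bp}. The bias columns give orders for small $\eps$, and the last column is the supremum over $d$. The last row contains the known values for the full model.}
\label{TAB:main}
\medskip
\begin{tabular}{l|cc|ccc}
\hline
$k$ & Breakdown (a) & Breakdown (b) & $B_\loc$ & $B_\op$ & $B_F$\\\hline
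$2,3$ & $0$ & $0$ & $\sqrt{d\eps}$ & $\infty$ & $\infty$\\
$4,5$ & $1/4$ & $1/3$ & $\eps^{3/4}$ & $\eps^{1/2}$ & $\eps^{1/2}$\\
$6,7$ & $1/4$ & $1/3$ & $\eps^{5/6}$ & $\eps^{2/3}$ & $\eps^{1/2}$\\
$8,9$ & $7/22$ & $7/15$ & $\eps^{7/8}$ & $\eps^{3/4}$ & $\eps^{3/4}$\\
$10,11$ & $7/22$ & $7/15$ & $\eps^{9/10}$ & $\eps^{4/5}$ & $\eps^{3/4}$\\
$12,13$ & $19/54$ & $1/2$ & $\eps^{11/12}$ & $\eps^{5/6}$ & $\eps^{5/6}$\\\hline
Normal & $1/2$ & $1/2$ & $\eps$ & $\eps$ & $\eps$\\\hline
\end{tabular}
\end{table}

\subsection{Illustrative Examples}

\begin{example}[Pairwise Gaussian model]
The pairwise Gaussian MCDPDE functional is Fisher consistent on $\cM_{\cC_2}$ \citep{GAB}. By Theorem \ref{THM:bp}(b), for $d\ge3$ its relative scatter bias is unbounded over normal laws at every $\eps>0$. This holds for every tuning parameter. No change of weights, divergence or filtering that preserves this consistency can avoid it. There is no conflict with a bounded influence function, which concerns one covariance matrix at a time.

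For location, Theorem \ref{THM:bias}(c) shows that the minimax bias over $\cM_{\cC_2}$ becomes infinite at a level between $1/(d+1)$ and $1/(d-1)$. Uniform robustness for scatter first becomes possible at $k=4$. This is also the order needed to determine the variability matrix in the sandwich variance of a pairwise estimator, since two pairs involve up to four variables.\qed
\end{example}

Heavy tails do not help in the pairwise case. The next result covers the multivariate Student's $t$ model.

\begin{proposition}\label{PROP:ell}
Consider the elliptical family generated by a continuous, positive, spherically symmetric density on $\R^d$, and let $\cC$ have order $k\in\{2,3\}$ with $k<d$. For all $\eta,M>0$ there are two laws within total variation distance $\eta$ of each other, each having the component margins of a member of the family, whose scatter parameters are at $\ell_\op$-distance at least $2M$.
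\end{proposition}

Hence every scatter functional has uniform breakdown point zero in these models. Moreover, samples of size $n$ from the two laws are within distance $n\eta$. So even without contamination, for every $n$, $M$ and estimator, the worst-case probability that $\ell_\op\ge M$ is at least $1/2$.

\section{Growing Dimension and Non-Elliptical Margins}\label{SEC:high}

The laws in Theorem \ref{THM:embed} have ill-conditioned covariance matrices. We now show that the moment problem also governs models with many uncorrelated variables, and that normality of the margins is not needed for this.

For a law $\pi$ on any measurable space, let $\mathcal I_k^d(\pi)$ be the set of laws of $(X_1,\ldots,X_d)$ under which any $k$ of the variables are independent with common law $\pi$. Define
\[
D_m(\delta)=\TV\big(\cN_m^1(0,1),\ \cN_m^1(\delta,1)\big).
\]

\begin{theorem}\label{THM:limit}
Let $(\pi_\theta)$ be a one-parameter family that is differentiable in quadratic mean at an interior point $\theta_0$, with Fisher information $I_0>0$. Fix $k\ge2$ and $\delta>0$, and put $\theta_d=\theta_0+\delta/\sqrt{dI_0}$. Then
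\[
\lim_{d\to\infty}\TV\big(\mathcal I_k^d(\pi_{\theta_0}),\ \mathcal I_k^d(\pi_{\theta_d})\big)=D_{\lfloor k/2\rfloor}(\delta).
\]
For $k\in\{2,3\}$ the limit equals $\delta^2/(4+\delta^2)$.
\end{theorem}

The theorem applies, for example, to gamma, Poisson and Bernoulli margins. The formula for $D_1$ is the known two-moment bound for total variation \citep{Nishiyama}.

Two laws can be contaminated into the same law exactly when their distance is at most $\eps/(1-\eps)$. Under pairwise independence this permits a half-separation $\delta/2$ of up to $\sqrt{\eps/(1-2\eps)}$ in the limit. Under full independence the limit is Huber's value $\Phi^{-1}\{1/(2-2\eps)\}$. At $\eps=0.01$ these are $0.101$ and $0.013$.

\begin{theorem}\label{THM:well}
Fix $k\ge2$, $\kappa\ge2$ and $0<\eps\le1/5$. Let $\cM^\kappa$ consist of the laws in $\cM_{\cC_k}$ whose covariance eigenvalues lie in $[1,\kappa]$. For all $d\ge d_0(k,\kappa,\eps)$,
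\[
B_\loc(\cM^\kappa,\eps)\ge c\,\eps A,\qquad B_\op(\cM^\kappa,\eps)\ge c\,\eps A^2 .
\]
If $k\in\{2,3\}$, then for these $d$ we have $B_\op(\cM^\kappa,\eps)=\frac12\log\kappa$.
\end{theorem}

The last value is attained by the constant estimate $\sqrt\kappa\,I_d$. In a well-conditioned pairwise normal model of large dimension, no scatter functional has smaller maximum bias than one that ignores the data.

\section{Discussion and Future Directions}\label{SEC:disc}

Robustness to an unspecified joint distribution and robustness to outliers cannot both be had for free. For normal components, the order $k$ of the specification determines the optimal uniform breakdown point for scatter. For $k\ge4$ it also determines the order of the location and operator norm biases. Pairwise margins identify the covariance matrix but give no uniform control of relative errors. Four-variate margins give bounds that are free of the dimension.

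Several questions remain. First, our lower bounds take either the condition number or the dimension to be large, and we have not determined the minimax bias when both are bounded. Second, the results concern casewise contamination and marginal components. Independent cellwise contamination and conditional components need separate treatment. Third, the functionals used for the upper bounds are defined at the population level. It would be useful to have computationally efficient estimators that attain Theorem \ref{THM:bias}(a) uniformly in $k$.

\appendix
\section{Technical Lemmas}\label{APP:lemmas}

We use three classical facts.

\begin{itemize}
\item[(F1)] Suppose a linear functional on univariate polynomials of degree at most $2m$ is positive on $p^2$ for every nonzero $p$ of degree at most $m$. Then it is integration against a nonnegative measure \citep{Akhiezer}.
\item[(F2)] If $p$ has degree at most $n$ and $|p|\le1$ on $[-1,1]$, its coefficient of $x^i$ has modulus at most $n^i/i!$. This follows from V.~Markov's comparison with the Chebyshev coefficients \citep{Rivlin}.
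\item[(F3)] A polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_2\le3^k\|F\|_1$ \citep[Chapter 9]{ODonnell}.
\end{itemize}

We write $H_i$ for the monic Hermite polynomials. They satisfy $H_i(x)=\E(x+\mathrm iZ)^i$ and $\E u^{(i)}(Z)=\E[u(Z)H_i(Z)]$ for $u\in C_c^\infty(\R)$.

\subsection{Perturbations That Preserve the Margins}

Perturbing a density by a function with zero margins is a standard device \citep{Ruschendorf}. The next lemma shows how rich such perturbations become in a thin layer. Its basis argument is that of \citet{ChungYao}.

\begin{lemma}\label{LEM:thin}
Let $q$ be as in Theorem \ref{THM:embed}, and write points of $\R^d$ as $(y,z)$ with $z\in\R^q$. There are invertible matrices $L_\tau$ with the following property. Suppose $u\in C_c^\infty(\R^d)$ satisfies
\[
\int z^\alpha u(y,z)\,dz=0\qquad\text{for all }y\text{ and all }|\alpha|\le k .
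\]
Then there are smooth $u_\tau$, supported in a fixed compact set and converging uniformly to $u$ as $\tau\to0$, such that $u_\tau(L_\tau x)\,dx$ has zero margin on every component.
\end{lemma}

\begin{proof}
We first choose vectors $a_1,\ldots,a_d$ spanning $\R^q$, and a family $\mathcal S$ of sets of $k+1$ variables, none of which lies in a component. We require the polynomials
\[
\Pi_S(\xi)=\prod_{i\in S}a_i^\top\xi,\qquad S\in\mathcal S,
\]
to span the homogeneous polynomials of degree $k+1$ on $\R^q$.

If $q=1$, take a single such set $S$, with $a_i=1$ for $i\in S$ and $a_i=0$ otherwise. If $\cC=\cC_k$ and $q=d-k$, take all sets of size $k+1$, and vectors any $q$ of which are linearly independent. For each $S$ choose $\xi_S\ne0$ orthogonal to the $q-1$ vectors $a_i$ with $i\notin S$. Then $\Pi_{S'}(\xi_S)\neq0$ exactly when $S'=S$, so the $\Pi_S$ are linearly independent. Their number $\binom{k+q}{k+1}$ is the dimension of the space to be spanned.

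Next we write $u$ as a sum of $z$-derivatives of order $k+1$. Fix $\beta\in C_c^\infty(\R)$ with integral one. The moments of $\beta,\beta',\ldots,\beta^{(k)}$ up to order $k$ form an invertible triangular matrix. So any test function of one variable is a combination of these functions plus a function whose moments up to order $k$ vanish. The latter is the $(k+1)$st derivative of a test function. Applying this to each coordinate of $z$ gives
\[
u=\sum_{\alpha\in\{0,\ldots,k\}^q}c_\alpha(y)\,\partial^\alpha\beta^{\otimes q}(z)+\sum_{l=1}^q\partial_{z_l}^{k+1}w_l ,
\]
with $c_\alpha$ and $w_l$ smooth and compactly supported. Integrating against $z^\alpha$ in order of increasing $|\alpha|$ shows that $c_\alpha=0$ for $|\alpha|\le k$. By the spanning property, $u=\sum_S\Pi_S(\nabla_z)w_S$ for some $w_S\in C_c^\infty(\R^d)$.

Choose $e_1,\ldots,e_d\in\R^{d-q}$ so that
\[
L_\tau x=\Big(\sum_ix_ie_i,\ \tau^{-1}\sum_ix_ia_i\Big)
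\]
is invertible, and put
\[
u_\tau=\sum_{S\in\mathcal S}\ \prod_{i\in S}\big(a_i^\top\nabla_z+\tau e_i^\top\nabla_y\big)\,w_S .
\]
The claims about support and convergence are immediate. By the chain rule,
\[
u_\tau(L_\tau x)=\tau^{k+1}\sum_{S\in\mathcal S}\Big(\prod_{i\in S}\partial_{x_i}\Big)\big[w_S(L_\tau x)\big].
\]
Given a component, each $S$ contains an index $i$ outside it. Integration over $x_i$ annihilates the corresponding term.
\end{proof}

Suppose in addition that $p$ is a continuous density with $p+u>0$ everywhere. Then $p+u_\tau$ is a density for small $\tau$, and the images of $p+u_\tau$ and $p$ under $L_\tau^{-1}$ have the same component margins.

Let $\varphi$ be the density of $N_q(\mu,\Sigma)$. We call a density $g$ \emph{regular} for $(\mu,\Sigma)$ if $g>0$, $g-\varphi\in C_c^\infty$, and $g$ has the moments of $\varphi$ up to degree $2m+1$. Note that $2m+1\ge k$.

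\begin{lemma}\label{LEM:reg}
Let $\sigma\in\cN_m^q(\mu,\Sigma)$ have a smooth density, also denoted by $\sigma$. For $0<\eta<1$ and $R>0$ there is a regular $g$ with $g\ge(1-\eta)\sigma$ on $\{\|z\|\le R\}$ and $g\ge(1-\eta)\min(\sigma,\varphi)$ everywhere. Moreover, every absolutely continuous law in $\cN_m^q(\mu,\Sigma)$ is a total variation limit of regular densities.
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be a smooth cutoff equal to one on a ball of radius at least $R$, and put $u_0=(1-\eta)\chi(\sigma-\varphi)$. Then
\[
\varphi+u_0=\eta\varphi+(1-\eta)\{\chi\sigma+(1-\chi)\varphi\}.
\]
The moments of $u_0$ up to degree $2m$ are arbitrarily small when the ball is large.

Consider the vectors of moments of degree exactly $2m+1$ of nonnegative test functions. They form a convex cone that spans the whole space and is symmetric, by the reflection $z\mapsto-z$. Hence the cone is the whole space. Choose a test function $w\ge0$ whose moments of this degree cancel those of $u_0$. The function $w_t(z)=t^{-q-2m-1}w(z/t)$ does the same, and its lower moments tend to zero as $t\to\infty$.

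All moments of $u_0+w_t$ up to degree $2m+1$ can thus be made arbitrarily small. Fix test functions dual to the monomials of these degrees, and subtract the combination that makes all these moments zero. This correction is smaller than $\eta\varphi$ in modulus once the moments are small enough. Adding $\varphi$ gives the required $g$.

Letting $\eta\to0$ and $R\to\infty$ proves the last assertion for smooth $\sigma$. In general, let $X\sim\sigma$ and $Y\sim N_q(0,\Sigma)$ be independent. The law of $\mu+\sqrt{1-s^2}(X-\mu)+sY$ is smooth and lies in the same class. It converges to $\sigma$ in total variation as $s\to0$ if $\sigma$ is absolutely continuous.
\end{proof}

\subsection{The Moment Problem}

\begin{lemma}\label{LEM:common}
Let $P$ have mean $\mu$ and covariance matrix $\Sigma$, and let $\rho$ be a law with $P\ge(1-\eta)\rho$. Then $\|\Sigma^{-1/2}(\E_\rho X-\mu)\|\le\sqrt{\eta/(1-\eta)}$.
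\end{lemma}

\begin{proof}
We have $\E_P(d\rho/dP-1)^2\le\eta/(1-\eta)$. Apply the Cauchy--Schwarz inequality to $v^\top(X-\mu)$ and $d\rho/dP-1$.
\end{proof}

\begin{lemma}\label{LEM:atom}
Write $\lambda=\lambda_k$.
\begin{enumerate}
\item[(a)] For every $\lambda'<\lambda$ and $0<s<1$, some law in $\cN_m^1(0,1)$ has a smooth density that is at least $\lambda'\phi_s$.
\item[(b)] For every $\gamma>0$ there is $w>0$ such that each law in $\cN_m^1(0,1)$ gives mass at most $\lambda+\gamma$ to each interval of length $w$.
\item[(c)] If two laws in $\cN_m^1$ are at distance at most $\eta<1-\lambda$, the ratio of their variances is bounded by a constant depending only on $m$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K(x,y)=\sum_{i\le m}H_i(x)H_i(y)/i!$ and $K(x)=K(x,x)$. For $p$ of degree at most $m$,
\begin{equation}\label{EQ:chr}
p(x)^2\le K(x)\E p(Z)^2 .
\end{equation}
Since $\lfloor m/2\rfloor=J$, we have $K(0)=\sum_{i\le J}\binom{2i}{i}4^{-i}=1/\lambda$.

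We claim that $K$ is smallest at zero. Put $H=H_{m+1}$, with zeros $x_i$. The Christoffel--Darboux formula gives $(m+1)!\,K=F$, where $F=H'^2-HH''=H^2\sum_i(x-x_i)^{-2}$. Using $H''=xH'-(m+1)H$, we obtain
\[
F'=xF-HH'=H^2\sum_i\frac{x_i}{(x-x_i)^2}.
\]
Pairing $x_i$ with $-x_i$ shows that $F'\ge0$ for $x>0$. As $K$ is even, the claim follows.

(a) By \eqref{EQ:chr} and (F1), the functional $p\mapsto\E p(Z)-\lambda'p(0)$ is given by a nonnegative measure. So there is $X$ with law in $\cN_m^1(0,1)$ and an atom of mass at least $\lambda'$ at zero. Take the law of $\sqrt{1-s^2}X+sZ$, with $Z$ independent of $X$.

(b) Chebyshev's inequality handles short intervals whose centre $a$ lies outside a large compact set. For the other centres use $p_a=K(\cdot,a)/K(a)$. It satisfies $p_a(a)=1$ and $\E p_a(Z)^2=1/K(a)\le\lambda$. Uniformly over these centres, $p_a^2\ge\lambda/(\lambda+\gamma)$ on the interval when $w$ is small. Apply Markov's inequality.

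(c) Standardize the law with the larger variance, and let the other have variance $s^2$. The latter gives mass at least $1-4s^2/w^2$ to an interval of length $w$. So $\eta\ge1-\lambda-\gamma-4s^2/w^2$. Take $\gamma=(1-\lambda-\eta)/2$.
\end{proof}

\begin{lemma}\label{LEM:mod}
Let $m\ge1$, $0<\eps\le1/5$ and $A=A_m(\eps)$.
\begin{enumerate}
\item[(a)] Let $\sigma_0\in\cN_m^1(0,1)$ and $\sigma_1\in\cN_m^1(a,s^2)$, with $s\le1$ and $\TV(\sigma_0,\sigma_1)\le\eps/(1-\eps)$. Then $|a|\le C\eps A$ and $1-s^2\le C\eps A^2$.
\item[(b)] Let $(\delta,\Delta)$ be $(c\eps A,0)$ or $(0,c\eps A^2)$, with $c$ a small universal constant. There are laws in $\cN_m^1(0,1)$ and $\cN_m^1(\delta,1+\Delta)$ at distance at most $\eps/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The distance is at most $1/4$. Lemma \ref{LEM:common}, applied to the normalized common part of the two laws, gives $|a|\le2/\sqrt3$. Put $t=1/(2A)$. By Taylor's formula, the characteristic function of each law at $t$ differs from that of the corresponding normal law by at most
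\[
\frac{2t^{2m}\E Z^{2m}}{(2m)!}=\frac{2(t^2/2)^m}{m!}\le2\Big(\frac{et^2}{2m}\Big)^m\le\eps .
\]
Hence $|e^{\mathrm iat-s^2t^2/2}-e^{-t^2/2}|\le5\eps$. Since $t\le1/2$ and $|at|<1$, imaginary parts give $|a|t\le C\eps$. Comparing moduli gives $(1-s^2)t^2\le C\eps$.

(b) We have $\eps A^2\le1$, so $\delta,\Delta\le1$. If $A<6$, the two normal laws will do. Suppose $A\ge6$, and put $R=mA/3$ and $t=2m/R=6/A\le1$.

If $p$ has degree at most $2m$ and $|p|\le1$ on $[-R,R]$, then (F2) gives $|p^{(i)}(x)|\le t^ie^{t|x|}$ for all real $x$. The derivatives of a normal expectation of $p$ in the mean and the variance are the expectations of $p'$ and $p''/2$. Therefore
\[
\big|\E p(\delta+\sqrt{1+\Delta}\,Z)-\E p(Z)\big|\le C(\delta t+\Delta t^2)\le\eps/2 .
\]
By the Hahn--Banach theorem, this difference is represented, on polynomials of degree at most $2m$, by a signed measure $\nu$ on $[-R,R]$ with $|\nu|(\R)\le\eps/2$. As $\nu(\R)=0$, each of $\nu^+$ and $\nu^-$ has mass at most $\eps/4$.

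For $|x|\le R$ and $i\le m\le R^2$, we have $H_i(x)^2\le\E(x^2+Z^2)^i\le(x^2+i)^i\le(2R^2)^i$. Thus
\[
K(x)\le\sum_{i\le m}\frac{(2R^2)^i}{i!}\le\Big(\frac{2eR^2}{m}\Big)^m=\frac{(2e/9)^m}{\eps}<\frac1\eps .
\]
By \eqref{EQ:chr} and (F1), the functional $p\mapsto\E p(Z)-\int p\,d\nu^-$ is given by a nonnegative measure $\rho$. The laws $\rho+\nu^-$ and $\rho+\nu^+$ have the required moments and distance.
\end{proof}

\subsection{Correcting the Margins in High Dimensions}

The next proof follows the duality and hypercontractivity argument of \citet{OZ}. Symmetrization extends it to arbitrary margins, through a square function inequality of the type studied by \citet{Bourgain}.

\begin{lemma}\label{LEM:repair}
Let $X\sim\pi^{\otimes d}$, let $|g|\le M$ with $M\ge1$, and put $W=d^{-1/2}\sum_ig(X_i)$. For $u\in C_c^\infty(\R)$ there is a function $h$ such that $(u(W)-h)\,\pi^{\otimes d}$ has zero $k$-variate margins and
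\[
\|h\|_\infty\le C_{k,u}\,M^k\Big(\max_{0\le j\le k}|\E u^{(j)}(W)|+\frac M{\sqrt d}\Big).
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote integration over $X_i$. For a function $f$ let
\[
f_S=\prod_{i\in S}(1-\E_i)\prod_{i\notin S}\E_i\,f
\]
be its Hoeffding components. Suppose that $f$ is a sum of bounded functions of $k$ variables each. We claim that
\begin{equation}\label{EQ:sq}
\Big(\sum_S\|f_S\|_1^2\Big)^{1/2}\le6^k\|f\|_1 .
\end{equation}
Take independent copies $X^+,X^-$ of $X$ and independent uniform signs $\xi_i$. The function $F(\xi)=f(X_1^{\xi_1},\ldots,X_d^{\xi_d})$ has degree at most $k$ in $\xi$. Its Fourier coefficients satisfy $\E[\widehat F(S)\mid X_S^+]=2^{-|S|}f_S(X_S^+)$. By Jensen's inequality, Parseval's identity and (F3), the left side of \eqref{EQ:sq} is at most
\[
2^k\E\Big(\sum_S\widehat F(S)^2\Big)^{1/2}\le6^k\E|F|=6^k\|f\|_1 .
\]

Now let $U=u(W)$ and $|S|=j\le k$. The component $U_S$ is an average of $j$-fold differences of the function $t\mapsto\E u(t+d^{-1/2}\sum_{i\notin S}g(X_i))$. The increments are at most $2M/\sqrt d$ in modulus, and $|t|\le kM/\sqrt d$. On this range the $j$th derivative of the function is within $C_{k,u}M/\sqrt d$ of $\E u^{(j)}(W)$. So
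\[
\|U_S\|_\infty\le(2M/\sqrt d)^j\big(|\E u^{(j)}(W)|+C_{k,u}M/\sqrt d\big).
\]
By orthogonality and \eqref{EQ:sq},
\[
|\E Uf|=\Big|\sum_{|S|\le k}\E U_Sf_S\Big|\le6^k\Big(\sum_{|S|\le k}\|U_S\|_\infty^2\Big)^{1/2}\|f\|_1 .
\]
There are at most $d^j$ sets of size $j$. The Hahn--Banach theorem in $L^1(\pi^{\otimes d})$ now gives $h$, with the stated bound, such that $\E hf=\E Uf$ for all such $f$.
\end{proof}

\section{Proof of Results}\label{APP:proofs}

Call $P$ \emph{compatible} with $G$ at level $\eps$ if $(1-\eps)P\le G$. Laws $P_1,\ldots,P_n$ are compatible with a common $G$ exactly when the measure $\max_iP_i$ has mass at most $1/(1-\eps)$. For two laws this means $\TV(P_1,P_2)\le\eps/(1-\eps)$. Every functional then has bias at least half the distance between their parameters. This is the usual argument of \citet{DL} and \citet{HS}.

\subsection{Proof of Theorem \ref{THM:embed} and Corollary \ref{COR:transfer}}

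Take $L_\tau$ from Lemma \ref{LEM:thin}. By Lemma \ref{LEM:reg}, choose a regular $g$ close to $\sigma$. Let $\psi$ be the standard normal density on $\R^{d-q}$, and let $0\le\chi\le1$ be a smooth cutoff on that space. Put
\begin{equation}\label{EQ:pu}
p(y,z)=\psi(y)\varphi(z),\qquad u(y,z)=\chi(y)\psi(y)\{g(z)-\varphi(z)\}.
\end{equation}
Then $p+u>0$, and $u$ satisfies the hypothesis of Lemma \ref{LEM:thin}. For small $\tau$, let $P_\tau$ be the image of $p+u_\tau$ under $L_\tau^{-1}$. It has the component margins of the image of $p$, which is normal. So $P_\tau\in\cM_\cC$, and its mean and covariance matrix are as stated.

As $\tau\to0$, $p+u_\tau\to p+u$ in $L^1$. The density $p+u$ is arbitrarily close to $\psi\otimes\sigma$ for suitable $g$ and $\chi$. Letting $g$ and $\chi$ vary slowly with $\tau$ proves the theorem.

The upper bound in the corollary follows from \eqref{EQ:incl}. For the lower bound let $b<B_\ell(\cN_m^q,\eps')$. There is then a law $G$ such that no estimate has loss at most $b$ for all laws in $\cN_m^q$ compatible with $G$ at level $\eps'$. The sublevel sets of the loss are compact. So the same holds for finitely many compatible laws $\sigma_1,\ldots,\sigma_n$.

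Convolve $G$ and all the $\sigma_i$ with $N_q(0,s^2I)$. This preserves compatibility and membership of $\cN_m^q$. By compactness, for small $s$ there is still no common estimate with loss at most $b$. We may thus assume that the $\sigma_i$ are absolutely continuous.

Let $P_{i,\tau}$ be the laws given by the theorem. Their maximum has mass at most $1/(1-\eps')+o(1)$, so for small $\tau$ they are compatible with a common law at level $\eps$. Transform any estimate at that law by $L_\tau$ and keep its $z$-block. The first step preserves the losses. The second does not increase them: this is immediate for $\ell_\loc$ and $\ell_\op$, and follows from interlacing of generalized eigenvalues for $\ell_F$. So the loss exceeds $b$ for some $i$.\qed

\subsection{Proof of Theorem \ref{THM:bp}}

Write $\lambda=\lambda_k$.

\emph{Part (a).} By Lemma \ref{LEM:atom}(a), for $\lambda'<\lambda$ and every $s<1$ some law in $\cN_m^1(0,1)$ is within distance $1-\lambda'$ of $N(0,s^2)$. Letting $s\to0$ gives $B_\op(\cN_m^1,\eps')=\infty$ whenever $\eps'/(1-\eps')>1-\lambda$. Corollary \ref{COR:transfer} now bounds every uniform breakdown point by $(1-\lambda)/(2-\lambda)$. This settles the case $k\le3$.

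For $k\ge4$, put $h=1/(2-\lambda)$ and let $\eps<1-h$. Let $G=(1-\eps)P+\eps Q$ with $P\in\cN_m^d$. By affine equivariance we may take $P\in\cN_m^d(0,I)$. The centred ball of radius $R$ has $G$-mass at least $(1-\eps)(1-d/R^2)$, which exceeds $h$ for a fixed large $R$. So only ellipsoids of bounded volume compete.

Any ellipsoid of $G$-mass at least $h$ has $P$-mass at least
\[
\frac{h-\eps}{1-\eps}>\frac{2h-1}{h}=\lambda .
\]
By Lemma \ref{LEM:atom}(b), all its axes are bounded below. The volume bound then bounds them above, and the ellipsoid must meet a fixed ball. Hence a minimizer exists, and its shape matrix has loss bounded uniformly in $P$ and $Q$.

\emph{Part (b), attainment.} Let $T(G)$ be the covariance matrix of $G$ if $G\in\cM_\cC$. Otherwise use the minimum volume ellipsoid with coverage $1/2$. Let $G$ be an $\eps$-contamination of a normal law $P$, with $\eps<\min\{1/2,1-\lambda\}$. If $G\in\cM_\cC$, then $\TV(G,P)\le\eps<1-\lambda$, and Lemma \ref{LEM:atom}(c) bounds the variance ratio in every direction. Otherwise the argument of part (a) applies with $\lambda$ replaced by zero.

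\emph{Part (b), upper bound.} Any two laws are compatible with a common law at level $1/2$. It remains to treat $\eps>1-\lambda$. Choose $\lambda'$ with $1-\eps<\lambda'<\lambda$, and let $0<s<1$. We have $\phi\ge\phi_s$ outside a bounded interval. So Lemma \ref{LEM:atom}(a), used with a constant between $\lambda'$ and $\lambda$, and Lemma \ref{LEM:reg} give a density $g\ge\lambda'\phi_s$ that is regular for $(0,1)$.

Take $q=1$. Let $r(y)$ be the ratio of the $N_{d-1}(0,tI)$ density to $\psi$, with $t<1$ so close to one that $(1-\eps)r<\lambda'$ everywhere. Since $r$ vanishes at infinity, we can take $\chi=1$ on $\{r\ge s\lambda'\}$ in \eqref{EQ:pu}.

The function $(1-\chi)\phi+\chi g$ is at least $\lambda'\phi_s$ where $\chi=1$. It is at least $s\lambda'\phi_s$ everywhere, because $\phi\ge s\phi_s$. Therefore
\[
(p+u)(y,z)>(1-\eps)\,r(y)\psi(y)\phi_s(z)\qquad\text{for all }(y,z).
\]
By compactness this remains true for $p+u_\tau$ when $\tau$ is small. So the law $P_\tau\in\cM_\cC$ is itself an $\eps$-contamination of a normal law. After transformation by $L_\tau$, their covariance matrices are $I_d$ and $\diag(tI_{d-1},s^2)$. A Fisher consistent functional returns the former, with loss at least $|\log s^2|$. Let $s\to0$.\qed

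\subsection{Proof of Theorem \ref{THM:bias}}

\emph{Part (a).} Let $T(G)$ be the parameter of any law $P'\in\cN_m^d$ compatible with $G$. If $P$ is the true law, then $\TV(P,P')\le\eta=\eps/(1-\eps)\le1/4$. Project both laws on a direction. Since $m\ge2$ and $1/4<1-\lambda_4$, Lemma \ref{LEM:atom}(c) for four moments bounds the variance ratio by a universal constant. Lemma \ref{LEM:mod}(a) then bounds the standardized difference of means by $C\eps A$ and the absolute log variance ratio by $C\eps A^2$. Maximizing over directions gives the upper bounds. The lower bounds follow from Lemma \ref{LEM:mod}(b) and Corollary \ref{COR:transfer} with $\eps'=\eps/2$.

\emph{Part (b), upper bound.} Use the same functional, and standardize $P$ to have parameter $(0,I)$. Let $(\mu,\Sigma)$ be the parameter of $P'$. By part (a), the eigenvalues of $\Sigma$ lie in $[c,C]$ and $\|\mu\|^2\le C\eps$. So $\ell_F\le C\|\Sigma-I\|_F$, and we may assume $\Sigma\ne I$. Put
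\[
f(x)=x^\top(\Sigma-I)x/\|\Sigma-I\|_F .
\]
Then $\E_{P'}f-\E_Pf\ge\|\Sigma-I\|_F-C\eps$.

Since $4J\le2m$, the central moments of $f$ of order $2J$ under $P$ and $P'$ equal those under the corresponding normal laws. They are therefore at most $C_k$. Write $P=(1-\eta)\rho+\eta Q_0$ and $P'=(1-\eta)\rho+\eta Q_1$. H\"older's inequality gives
\[
(1-\eta)|\E_\rho f-\E_Pf|=\eta|\E_{Q_0}(f-\E_Pf)|\le C_k\,\eta^{1-1/(2J)},
\]
and likewise for $P'$. This proves the upper bound.

\emph{Part (b), lower bound.} We use Theorem \ref{THM:limit}, whose proof below does not depend on this one. Apply it in dimension $q=d-k$, with $m$ in place of $k$, to the family $N(0,e^\theta)$ at $\theta_0=0$. Take $\delta=c\eps A_J(\eps)$, so that $D_J(\delta)\le\eps/4$ by Lemma \ref{LEM:mod}(b). For large $q$ we obtain two laws within distance $\eps/2$. Their coordinates are $m$-wise independent centred normals, with variances $1$ and $\exp(\delta\sqrt{2/q})$ respectively.

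Multiply the coordinates by independent uniform signs, which does not increase the distance. Monomials with an odd exponent now have mean zero. The other monomials of degree at most $2m$ involve at most $m$ variables. So both laws lie in $\cN_m^q$, and their covariance matrices are at $\ell_F$-distance $\sqrt2\delta\ge c_k\eps^{1-1/(2J)}$. Apply Corollary \ref{COR:transfer}.

\emph{Part (c).} Here $m=1$. By Corollary \ref{COR:transfer} and monotonicity in $\eps$, it is enough to show that $B_\loc(\cN_1^q,\eps)=b_q(\eps)$ for all $q\ge1$ and $\eps<1/(q+1)$. The use of Helly's theorem and of simplex configurations is in the spirit of \citet{CC}.

Suppose $q+1$ laws $P_i$ are compatible with $G$. Then $\min_i(1-\eps)P_i$ has mass at least $1-(q+1)\eps$. So there is a law $\rho$ with $P_i\ge(1-\eta)\rho$ for all $i$, where $\eta=q\eps/(1-\eps)$. By Lemma \ref{LEM:common}, the mean of $\rho$ has loss at most $\sqrt{\eta/(1-\eta)}=b_q(\eps)$ for each $P_i$. Helly's theorem, applied to these compact ellipsoids, gives one estimate that works for all compatible laws.

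Conversely, let $G$ put mass $\eps$ at each vertex of a centred regular simplex in $\R^q$, and the remaining mass at zero. Let $P_i$ be $G$ conditioned on avoiding vertex $i$. Each $P_i$ lies in $\cN_1^q$ and is compatible with $G$. The largest of the $q+1$ losses is a convex function of the estimate, invariant under the symmetries of the simplex. It is thus minimized at zero. The linear functional equal to one at all vertices other than $i$ is Bernoulli$(\eta)$ under $P_i$. So the loss at zero is at least $\sqrt{\eta/(1-\eta)}=b_q(\eps)$.\qed

\subsection{Proof of Proposition \ref{PROP:ell}}

Take $q=1$ and $\eta<1$, and let $p$ be the spherical density. For a function $f$ write $f^{[t]}(y,z)=t^{-1}f(y,z/t)$. Choose $w\in C_c^\infty$, even in $z$, with $0\le w<p$ and $\int w\ge1-a$, where $a=\eta/2$. Put $s=e^{-M}$, define $R>0$ by $(1-a)s^2+aR^2=1$, and let
\[
u=(1-a)w^{[s]}+aw^{[R]}-w .
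\]
For each $y$, the $z$-moments of $u$ up to order three vanish, and $p+u>0$. Both $p+u$ and $p^{[s]}$ dominate $(1-a)w^{[s]}$, so their distance is less than $\eta$.

By Lemma \ref{LEM:thin}, for small $\tau$ the images of $p+u_\tau$ and $p^{[s]}$ under $L_\tau^{-1}$ are within distance $\eta$. The first has the component margins of the image of $p$, and the second belongs to the family. The two scatter parameters are at distance $|\log s^2|=2M$.\qed

\subsection{Proof of Theorem \ref{THM:limit}}

We begin with a continuity property. Fix $\eta>0$. Suppose the moments about $a$, up to order $2m$, of a law $\sigma$ are close enough to those of $N(a,1)$. By (F1), the moments of $\{N(a,1)-(1-\eta)\sigma\}/\eta$ up to this order are those of some law $\rho$. Then $(1-\eta)\sigma+\eta\rho\in\cN_m^1(a,1)$, so
\begin{equation}\label{EQ:near}
\TV\big(\sigma,\cN_m^1(a,1)\big)\le\eta .
\end{equation}
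In particular $D_m$ is continuous.

Let $g$ be a bounded function with mean zero and variance one under $\pi_{\theta_0}$. Its correlation $r$ with the score can be taken arbitrarily close to one. Put $W=d^{-1/2}\sum_ig(X_i)$, and let $\Lambda_d$ be the likelihood ratio of $\pi_{\theta_d}^{\otimes d}$ to $\pi_{\theta_0}^{\otimes d}$. We use local asymptotic normality \citep[Chapter 7]{vdV}. Under $\pi_{\theta_0}^{\otimes d}$,
\[
(W,\Lambda_d)\ \Rightarrow\ (Z,e^{\delta Z'-\delta^2/2}),
\]
where $(Z,Z')$ is standard bivariate normal with correlation $r$. Under $\pi_{\theta_d}^{\otimes d}$, $W\Rightarrow N(r\delta,1)$. Since $g$ is bounded, all moments of $W$ converge in both cases.

\emph{Lower bound.} Under any law in either class, the first $2m$ moments of $W$ equal those under the corresponding product law. For $r$ near one and $d$ large, \eqref{EQ:near} places the two laws of $W$ within $\eta$ of $\cN_m^1(0,1)$ and $\cN_m^1(\delta,1)$. So the distance between the classes is at least $D_m(\delta)-2\eta$.

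\emph{Upper bound.} Take a nearly optimal pair for $D_m(\delta\sqrt{1+s^2})$, and apply the map $X\mapsto(X+sZ)/\sqrt{1+s^2}$ with $Z$ independent of $X$. By continuity of $D_m$ and Lemma \ref{LEM:reg}, for small $s$ we obtain regular densities $\rho_0(t)\phi(t)$ and $\rho_1(t)\phi(t-\delta)$ at distance at most $D_m(\delta)+\eta$. Here $\rho_i-1\in C_c^\infty$ and $\inf\rho_i>0$.

Put $u_0=\rho_0-1$ and $u_1(t)=\rho_1(t+(1-r)\delta)-1$. Regularity and the Hermite identity give
\[
\E u_0^{(j)}(Z)=\E u_1^{(j)}(r\delta+Z)=0,\qquad0\le j\le k .
\]
Lemma \ref{LEM:repair} therefore gives $h_0,h_1$, tending uniformly to zero, such that for large $d$
\[
(1+u_0(W)-h_0)\,\pi_{\theta_0}^{\otimes d}\in\mathcal I_k^d(\pi_{\theta_0}),\qquad
(1+u_1(W)-h_1)\,\pi_{\theta_d}^{\otimes d}\in\mathcal I_k^d(\pi_{\theta_d}).
\]
Up to $o(1)$, the mass of the common part of these laws is the expectation of a bounded continuous function of $(W,\Lambda_d)$. It converges to
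\[
\E\min\big\{\rho_0(Z),\ \rho_1(Z+(1-r)\delta)\,e^{\delta Z'-\delta^2/2}\big\}.
\]
As $r\to1$ this tends to $\int\min\{\rho_0(t)\phi(t),\rho_1(t)\phi(t-\delta)\}\,dt\ge1-D_m(\delta)-\eta$. Since $\eta$ is arbitrary, the limit is proved.

Finally, Lemma \ref{LEM:common} shows that two laws of unit variance at distance $\eta$ have means at most $2\sqrt{\eta/(1-\eta)}$ apart. Equality holds for two-point laws sharing an atom of mass $1-\eta$ midway between their means. Hence $D_1(\delta)=\delta^2/(4+\delta^2)$.\qed

\subsection{Proof of Theorem \ref{THM:well}}

The location bound follows from Theorem \ref{THM:limit} for the family $N(\theta,1)$ and Lemma \ref{LEM:mod}(b). Both laws have covariance matrix $I_d$.

For scatter we first choose densities $g_0,g_1$ at distance at most $\eps/2$, regular for $(0,1)$ and $(0,1+\Delta)$. In general, take the pair from Lemma \ref{LEM:mod}(b), apply $X\mapsto(X+Z)/\sqrt2$, and use Lemma \ref{LEM:reg}. This gives $\Delta=c\eps A^2\le1$. If $k\le3$, we may instead take $\Delta=\kappa-1$. To do so, apply Lemma \ref{LEM:reg} to $N(0,1)$ and $(1-a)N(0,1)+aN(0,1+\Delta/a)$, with $a=\eps/4$.

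Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,1)$ and $N(0,1+\Delta)$, and write $g_i=\varphi_i+u_i\phi$. Then $u_i\in C_c^\infty$, $\E u_i^{(j)}(Z)=0$ for $j\le k$, and $\inf g_i/\phi>0$.

Let $v=d^{-1/2}(1,\ldots,1)^\top$, $\gamma_d=N_d(0,I)$ and $\Omega=[-\log d,\log d]^d$. Conditioned on $\Omega$, the law $\gamma_d$ is still a product measure, and $\gamma_d(\Omega^c)$ decays faster than any power of $d$. Apply Lemma \ref{LEM:repair} to this product, with $g(x)=x$ and $M=\log d$. We obtain $h_i\to0$ uniformly such that
\[
\nu_i=\{u_i(v^\top x)-h_i(x)\}1_\Omega(x)\,\gamma_d(dx)
\]
has zero $k$-variate margins.

Put $P_0=\gamma_d+\nu_0$ and $P_1=N_d(0,I+\Delta vv^\top)+\nu_1$. On $\Omega$, the density of $P_i$ with respect to $\gamma_d$ is $(g_i/\phi)(v^\top x)-h_i(x)$, which is positive for large $d$. So $P_0,P_1\in\cM^\kappa$. Also $\TV(P_0,P_1)\to\TV(g_0,g_1)\le\eps/2$. Hence $B_\op(\cM^\kappa,\eps)\ge\frac12\log(1+\Delta)$ for large $d$, which gives both lower bounds. The constant estimate $\sqrt\kappa\,I_d$ has loss at most $\frac12\log\kappa$.\qed

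\end{document}
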